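# Optimal Classification from Passive Triplet Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification in an unknown metric space when the only geometric information is a random set of noisy answers to questions such as *is $x_i$ closer to $x_j$ or to $x_k$?* Perrot and von Luxburg showed that, with $n$ examples, weighted votes of triplet classifiers need $\Omega(n^{3/2})$ triplets to avoid abstaining. We prove tight bounds on the error of arbitrary learners. (i) If every object shares its label with the nearest fraction $\rho\le 1/2$ of the population, then $\Theta(n^{2-1/k})$ triplets are necessary and sufficient, where $k=\lfloor \pi/(2\arcsin\sqrt\rho)\rfloor-1$. (ii) Under standard smoothness and margin conditions, we determine the minimax excess risk up to constants, for every sample size, number of triplets and noise level. Both bounds are attained in polynomial time.

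## 1 Introduction

In comparison-based learning, objects come without coordinates or distances, and the learner only sees statements of the form $d(x_i,x_j)<d(x_i,x_k)$. In the passive setting these triplets are sampled at random and may be wrong. The basic question is how many of them are needed to classify well.

The closest earlier work is that of Perrot and von Luxburg (2019), whose model we use. They introduced TripletBoost and proved a margin bound that depends on the number $m$ of triplets only implicitly (their Theorem 3). They also proved that weighted votes of triplet classifiers abstain unless $m=\Omega(n^{3/2})$ (their Theorem 4 and Example 1). They left three problems open: a generalization bound that is explicit in $m$, a lower bound on the number of triplets needed for a given accuracy, and a corresponding upper bound.

Other results on triplets concern different tasks. Jamieson and Nowak (2011) and Alon et al. (2024) study the prediction of unseen comparisons. Haghiri et al. (2018) prove consistency of an idealized comparison tree that queries triplets actively. Cui et al. (2020) classify from passive triplets when feature vectors are visible. When distances are known, Chaudhuri and Dasgupta (2014) give rates for nearest neighbours in general metric spaces, and we adopt their assumptions.

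In this paper we solve the three problems in the minimax sense. We propose TreeVote, which aggregates small trees of comparisons into unbiased estimates of nearest neighbour votes. We bound its excess risk explicitly in $m$ and show that no learner improves on the bound by more than a constant. For well separated classes we find the exact exponent of the number of triplets. It takes the values $1,\frac32,\frac53,\frac74,\dots$ as the separation decreases. In particular, the $n^{3/2}$ bound rises to $n^{2-\epsilon}$ in the worst case, for every $\epsilon>0$, every learner, and any constant advantage over a coin flip.

## 2 The TreeVote Algorithm

Let $(\mathcal X,d)$ be a separable metric space and $\mathcal Y$ a finite set of at least two labels. The training examples $(x_i,y_i)_{i=1}^n$ and the test example $(x,y)$ are i.i.d. We write $\mu$ for the law of $x$ and $\eta_y(x)$ for the conditional probability of label $y$. As in Chaudhuri and Dasgupta (2014), ties in distance are broken by hidden i.i.d. uniform marks attached to the examples.

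For each anchor and each pair of training objects, the comparison is available with probability $p\in(0,1]$. Its answer is flipped with probability $(1-\gamma)/2$, where $\gamma\in(0,1]$. All these events are independent. The triplets anchored at training objects form $T$, and those anchored at $x$ form $T_x$. We set

$$m=\frac{pn^3}{2},\qquad \kappa=\gamma^2pn=\frac{2\gamma^2m}{n^2}.$$

Thus $m$ is the expected size of $T$ up to a factor $1+O(1/n)$.

A *learner* $H$ is any rule, possibly randomized, that predicts $y$ from the training labels, $T$ and $T_x$. It may know $p$, $\gamma$ and the parameters of the problem class. Its risk $R(H)$ is its probability of error over all the randomness, and $R^*$ is the Bayes risk.

Fix $x$, and write $i\prec j$ if $x_i$ is closer to $x$ than $x_j$ is. The *rank* $U_j$ is the probability that a fresh example would precede example $j$. The ranks are i.i.d. uniform on $[0,1]$. Let $\eta_{x,y}(u)=\mathbb P[y_j=y\mid U_j=u]$.

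### 2.1 Tree Votes

Let $\sigma_{ij}$ equal $1$ if $(x,x_i,x_j)\in T_x$, equal $-1$ if $(x,x_j,x_i)\in T_x$, and equal $0$ otherwise. Given the marked examples,

$$\xi_{ij}=\frac12\Big(1+\frac{\sigma_{ij}}{p\gamma}\Big)\quad\text{has mean }\mathbb I_{i\prec j}\text{ and variance at most }\frac1{4p\gamma^2}.\tag{1}$$

We would like to know the label of the nearest among $\ell$ random examples. Most of their comparisons are missing. However, any rooted spanning tree in which parents precede children identifies the nearest example, so we average over all trees.

Take disjoint index sets $I_1,\dots,I_\ell$, called colours, each of size $b=\lfloor n/\ell\rfloor$. The *tree vote* for label $y$ is

$$V_\ell(y)=\frac1{(\ell-1)!\,b^\ell}\sum_{j_1\in I_1,\dots,j_\ell\in I_\ell}\ \sum_{\tau}\ \mathbb I_{y_{j_{\mathrm{root}(\tau)}}=y}\prod_{(a\to c)\in\tau}\xi_{j_aj_c}.\tag{2}$$

Here $\tau$ runs over the rooted trees on $[\ell]=\{1,\dots,\ell\}$, with edges directed from parent to child. The colours make the sum computable by the dynamic program of Alon, Yuster and Zwick (1995).

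### 2.2 TreeVote

> **Algorithm 1: TreeVote**
>
> **Input:** the training labels, $T_x$, $p\gamma$, a smoothness exponent $\alpha$, and integers $M\ge0$ and $k,\nu\ge1$.
>
> 1. Split the examples into $2\nu-1$ groups of size $\lfloor n/(2\nu-1)\rfloor$.
> 2. Filter each group for $M$ rounds.
> 3. In each group, combine the tree votes of the survivors into estimates $\hat\eta_y$.
> 4. **Return** the label $y$ whose estimates have the largest median.

**Filtering the examples.** In this paragraph $n$ is the size of one group. Form disjoint blocks $A_1,\dots,A_M$ of sizes $n_t=\lfloor n2^{t-M-2}\rfloor$. Let $A_{M+1}$ contain the remaining examples, of which there are at least $n/2$. Let $P_t$ be the set of members of $A_t$ that pass tests $1,\dots,t-1$. An example $j$ of a later block passes test $t$ if

$$\frac1{n_t}\sum_{i\in P_t}\xi_{ij}\le\theta_t,\qquad\text{where }\theta_t=8^{-t}.$$

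The survivors are the members of $P_{M+1}$. This is a passive form of successive elimination (Even-Dar et al., 2002).

**Combining the votes.** Let $q=\lceil\alpha\rceil+3$. Let $J$ be the Jackson kernel, the polynomial of degree $q(k-1)$ given by $J(\sin^2\phi)=(\sin k\phi/\sin\phi)^{2q}$. Define a polynomial $K$ and coefficients $a_\ell$ by

$$K(v)=\frac{\int_v^1J(t)\,dt}{\int_0^1tJ(t)\,dt}=\sum_{\ell=1}^{qk}a_\ell\,\ell(1-v)^{\ell-1}.\tag{3}$$

The estimate $\hat\eta_y$ is $\sum_\ell a_\ell V_\ell(y)$, computed on the survivors and clipped to $[0,1]$. It is $0$ if fewer than $qk$ examples survive.

## 3 Theoretical Analysis

We first show that tree votes simulate nearest neighbour votes (Theorem 1). We then bound the excess risk of TreeVote (Theorem 2) and prove that the bound is optimal (Theorem 3). Finally, we determine the number of triplets needed for separated classes (Theorem 4).

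### 3.1 Tree Votes and Nearest Neighbours

**Theorem 1 (Tree votes).** *For every $x$, $y$ and $1\le\ell\le n$,*

$$\mathbb E\,V_\ell(y)=\int_0^1\ell(1-u)^{\ell-1}\eta_{x,y}(u)\,du,\qquad \operatorname{Var}V_\ell(y)\le\frac{100^\ell}{n}\Big(1+\frac1\kappa\Big)^{\ell-1}.$$

*The votes can be computed with $O(3^\ell n^2)$ arithmetic operations.*

*Proof.* See Appendix B. ∎

The mean is that of a bagged nearest neighbour vote (Hall and Samworth, 2005). The variance can be small even when $\kappa\ll1$, although almost no individual example can then be ranked.

### 3.2 Generalization Guarantees

Let $B(x,r)$ and $B^o(x,r)$ be the closed and open balls, and let $\eta_y(B)$ be the $\mu$-average of $\eta_y$ over $B$. Let $\Delta(x)$ be the gap between the two largest entries of $(\eta_y(x))_y$. For $\alpha,L,C_0>0$ and $\beta\ge0$, we use the multi-class forms of the averaged smoothness condition of Chaudhuri and Dasgupta (2014) and of the margin condition of Mammen and Tsybakov (1999):

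- **(S)** $|\eta_y(B(x,r))-\eta_y(x)|\le L\,\mu(B^o(x,r))^\alpha$ for all $y$, all $x\in\operatorname{supp}\mu$ and all $r>0$.
- **(M)** $\mu(\Delta\le t)\le C_0t^\beta$ for all $t>0$.

Neither condition restricts the dimension of the space. Define

$$h=\min\big\{1+\kappa,\ n^{1/(2\alpha+1)}\big\},\qquad \Lambda=1+\frac{\log(n/h^{2\alpha+1})}{\log(2+1/\kappa)}.$$

**Theorem 2 (Generalization guarantees).** *There are choices of $M,k,\nu$ for which TreeVote runs in time polynomial in $n$ and, on every problem satisfying (S) and (M),*

$$R(H)-R^*\le C\,(h\Lambda^2)^{-\alpha(1+\beta)}.$$

*The constant $C$ depends only on $\alpha,\beta,L,C_0$ and $|\mathcal Y|$.*

*Proof.* See Appendix C. ∎

Filtering isolates the nearest fraction of order $1/h$ of the population. Combining the votes refines this by a further factor of order $\Lambda^2$.

### 3.3 Lower Bounds on the Number of Triplets

**Theorem 3 (Lower bound on the excess risk).** *Let $L\ge4^\alpha$ and $C_0\ge1$. For all $n,p,\gamma$ and every learner $H$, there is a problem on a finite subset of a Euclidean space that satisfies (S) and (M) and on which*

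$$R(H)-R^*\ge c\,(h\Lambda^2)^{-\alpha(1+\beta)}.$$

*The constant $c>0$ depends only on $\alpha$ and $\beta$.*

*Proof.* See Appendix D. ∎

**Example 1.** Fix $\gamma$ and $a\ge0$, let $m=n^a$, and write $s=\alpha(1+\beta)$. For large $n$, the minimax excess risk is of order

$$\begin{cases}(2-a)^{2s}&\text{if }a<2,\\ (n^{a-2}\log^2n)^{-s}&\text{if }2\le a<2+\frac1{2\alpha+1},\\ n^{-s/(2\alpha+1)}&\text{if }a\ge2+\frac1{2\alpha+1}.\end{cases}$$

In general it tends to zero if and only if $\gamma^2m\ge n^{2-o(1)}$. The last line is the rate of nearest neighbours with known distances. It is attained if and only if $\gamma^2m=\Omega(n^{2+1/(2\alpha+1)})$.

We now turn to problems that would be very easy with known distances. Call a problem *$\rho$-separated* if the label is a function of the object, and almost every $x$ is the centre of a closed ball of mass at least $\rho$ in which almost all objects have the label of $x$. The nearest neighbour rule then has risk at most $(1-\rho)^n$. Let

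$$\rho_k=\sin^2\frac{\pi}{2k+2},\qquad\text{so that }\rho_1=\tfrac12,\quad \rho_2=\tfrac14,\quad \rho_3\approx0.146,\quad \rho_4\approx0.095.$$

**Theorem 4 (Exact number of triplets for separated classes).** *Let $k\ge1$ and $\rho_{k+1}<\rho\le\rho_k$, and set $\lambda=\gamma^2m/n^{2-1/k}$.*

1. *For every learner there is a $\rho$-separated Euclidean problem, with two equally likely labels, on which $R(H)\ge\frac12-(2e\lambda)^{k/2}$.*
2. *A linear combination of the tree votes $V_1,\dots,V_{k+1}$ gives a learner with $R(H)\le C(\lambda^{-k}+n^{-1})$ on every $\rho$-separated problem. The constant $C$ depends only on $\rho$ and $|\mathcal Y|$.*

*Proof.* See Appendix E. ∎

**Example 2.** At a fixed noise level, including the noise-free case, the number of triplets needed for a small constant risk has the following order.

| $\rho$ | $1/3$ | $1/5$ | $1/10$ | $1/100$ |
|---|---|---|---|---|
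| $m$ | $n$ | $n^{3/2}$ | $n^{5/3}$ | $n^{27/14}$ |

The order $n^{3/2}$ is correct exactly when $\sin^2(\pi/8)<\rho\le1/4$.

## 4 Conclusion

We determined the minimax excess risk of classification from passive noisy triplets in general metric spaces, together with the exact number of triplets needed for separated classes. The study is theoretical and we report no experiments. Two questions remain open here: adaptation to unknown $\gamma$ and $\alpha$, and the optimal rates when the dimension of the space is bounded.

## References

- E. Abbe and E. Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227, 2018.
- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024.
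- N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.
- Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory B*, 2005.
- K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NIPS*, 2014. arXiv:1407.0067.
- Z. Cui, N. Charoenphakdee, I. Sato and M. Sugiyama. Classification from triplet comparison data. *Neural Comput.*, 2020.
- E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
- S. Haghiri, D. Garreau and U. von Luxburg. Comparison-based random forests. *ICML*, 2018.
- P. Hall and R. Samworth. Properties of bagged nearest neighbour classifiers. *J. R. Stat. Soc. B*, 2005.
- K. Jamieson and R. Nowak. Low-dimensional embedding using adaptively selected ordinal data. *Allerton*, 2011.
- E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 1999.
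- C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018.
- M. Perrot and U. von Luxburg. Boosting for comparison-based learning. *IJCAI*, 2019. arXiv:1810.13333.
- Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.
- G. Uhrig. Keeping a quantum bit alive by optimized π-pulse sequences. *Phys. Rev. Lett.*, 2007.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- W. Yang and R.-B. Liu. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. *Phys. Rev. Lett.*, 2008.
- X. Yu and J. Liu. Rarity determines minimax rates of semantic entropy from weak pairwise judgments with a known channel. arXiv:2610.17971, 2026.

## A Discussion of the Bounds

**Relation to the $n^{3/2}$ bound.** The bound of Perrot and von Luxburg holds for every distribution, but it concerns abstention by one family of learners. Our lower bounds concern the error of all learners, in the worst case over a class of problems. This change is unavoidable: by Theorem 4 with $k=1$, some nontrivial problems are learnable from $O(n)$ triplets. Our hard problems have a dimension that grows with $n$.

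**The role of the training triplets.** As in the original model, one probability $p$ governs both $T$ and $T_x$. Our algorithms use only $T_x$, and the proofs of our lower bounds remain valid if all distances between training objects are revealed. In the worst case, the limiting resource is therefore the roughly $m/n$ triplets that accompany a new object.

**Origin of the tools.** Pairing polynomial estimators with moment-matching lower bounds is a standard strategy; see Wu and Yang (2019). Yu and Liu (2026) use tree statistics of sparse pairwise judgments to estimate entropies. Mao et al. (2018) study the recovery of a whole ranking from random noisy comparisons.

Matching ordinary moments does not suffice here, because the probability of an ordering is an iterated integral. The cancellation we need is known in quantum control. The switching points are due to Uhrig (2007), and the identity (Lemma 3) to Yang and Liu (2008). The passage from noise to erasures in Lemma 4 is the information-percolation argument of Polyanskiy and Wu (2018); see also Abbe and Boix (2018).

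## B Proof of Theorem 1

The proof uses only (1) and the fact that the pairs $(U_j,y_j)$ are i.i.d. with uniform ranks.

**Mean.** Condition on the marked examples. The product in (2) has mean $1$ if every parent precedes its children, and $0$ otherwise. In such a tree the nearest example is the root, and the $i$-th nearest has $i-1$ possible parents. There are therefore $(\ell-1)!$ such trees.

Hence the conditional mean $\bar V$ of $V_\ell(y)$ is the fraction of tuples $(j_1,\dots,j_\ell)$ whose nearest element has label $y$. The minimum of $\ell$ ranks has density $\ell(1-u)^{\ell-1}$, which gives the formula.

**Variance.** Changing one of the $\ell b$ examples changes $\bar V$ by at most $1/b$. The Efron–Stein inequality gives $\operatorname{Var}\bar V\le\ell/b$.

For the conditional variance, write $\xi_{ij}=\mathbb I_{i\prec j}+\zeta_{ij}$. Then $\zeta_{ji}=-\zeta_{ij}$, and the $\zeta_{ij}$ with $i<j$ are independent and centred. Expanding (2) gives a sum of orthogonal terms

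$$V_\ell(y)-\bar V=\sum_Fc_F\prod_{\{i<j\}\in F}\zeta_{ij},$$

where $F$ runs over the nonempty edge sets of forests whose vertices have distinct colours.

Suppose that $F$ has $s$ edges and touches $u\ge s+1$ vertices. Its colours define a forest on $[\ell]$, its *pattern*, with component sizes $d_1,\dots,d_{\ell-s}$. By the generalized Cayley formula, $\ell^{\ell-s-1}\prod_i d_i$ rooted trees contain this pattern. Moreover $\prod_id_i\le2^s$, and $b^{\ell-u}$ tuples contain the vertices of $F$. Therefore

$$|c_F|\le b^{-u}\frac{\ell^{\ell-1}}{(\ell-1)!}\Big(\frac2\ell\Big)^s\le b^{-u}e^\ell\Big(\frac2\ell\Big)^s.$$

Each pattern comes from $b^u$ forests. There are at most $\binom\ell s\ell^s$ patterns with $s$ edges, as one sees by rooting the components and choosing the non-roots and their parents. By (1) and $\ell b\ge n/2$, the conditional variance is at most

$$\frac{e^{2\ell}}b\sum_{s=1}^{\ell-1}\binom\ell s\Big(\frac1{\ell b\,p\gamma^2}\Big)^s\le\frac{(2e^2)^\ell}{b}\Big(1+\frac2\kappa\Big)^{\ell-1}.$$

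Adding $\ell/b$, and using $1/b\le2\ell/n$ and $2\ell^2+\ell(4e^2)^\ell\le100^\ell$, proves the bound.

**Computation.** For a set $A$ of colours and an example $j$ with colour $c(j)\in A$, let $Z(A,j)$ be the sum of the products of $\xi$'s over all trees rooted at $j$ that have one vertex of each colour in $A$. Then $Z(\{c(j)\},j)=1$. For larger $A$,

$$Z(A,j)=\sum_{A'}\ \sum_{j':\,c(j')\in A'}Z(A\setminus A',j)\,\xi_{jj'}\,Z(A',j'),$$

where $A'$ runs over the subsets of $A\setminus\{c(j)\}$ that contain its smallest element. The recursion takes $O(3^\ell n^2)$ operations, and $V_\ell(y)=\sum_{j:y_j=y}Z([\ell],j)/((\ell-1)!\,b^\ell)$. ∎

## C Proof of Theorem 2

Fix $x\in\operatorname{supp}\mu$ and $y\in\mathcal Y$. The letter $C$ denotes constants depending only on $\alpha,\beta,L,C_0,|\mathcal Y|$. Until we choose the parameters, $n$ and $\kappa$ refer to one group. Put $\theta=8^{-M}$ and $C_1=2080\cdot8^{\alpha+2}$.

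Let $\mathcal F_t$ be the information consisting of the marked examples in $A_1,\dots,A_t$ and the comparisons among them. Given $\mathcal F_t$, an example of rank $u$ in a later block passes test $t$ with some probability $\psi_t(u)$. This function is nonincreasing, since each $\xi_{ij}$ increases stochastically with $U_j$.

Different tests use different comparisons. So the example passes the first $t$ tests with probability $\Psi_t(u)=\psi_1(u)\cdots\psi_t(u)$, independently of its label and of the other later examples. We set $\Psi_0=1$.

**Lemma 1 (Filtering).** *Assume that $M=0$ or $\kappa\theta\ge C_1$. With probability at least $1-C/(n\theta)$, for all $t\le M$,*

$$\Psi_t(u)\ge\tfrac12\ \text{ for }u\le\theta_t/2,\qquad \Psi_t(u)\le(4\theta_t/u)^{\alpha+2}\ \text{ for all }u.\tag{4}$$

*These inequalities imply $\theta_t/4\le\int_0^1\Psi_t\le8\theta_t$.*

*Proof.* The last claim follows by integration, using $\Psi_t\le1$. The case $t=0$ of (4) is trivial.

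Let $\epsilon=8^{-\alpha-2}$. Call test $t$ *good* if $\psi_t\ge1-\epsilon4^{t-M}$ on $[0,\theta_t/2]$ and $\psi_t\le\epsilon$ on $[4\theta_t,1]$. If tests $1,\dots,t$ are good, then (4) holds for $t$. The first inequality follows from $\sum_{i\le M}\epsilon4^{i-M}\le1/2$. The second is trivial for $u<4\theta_t$. Otherwise, take $1\le i\le t$ with $4\theta_i\le u<4\theta_{i-1}$. Then

$$\Psi_t(u)\le\epsilon^{t-i+1}=(\theta_t/\theta_{i-1})^{\alpha+2}\le(4\theta_t/u)^{\alpha+2}.$$

Now suppose that tests $1,\dots,t-1$ are good, and condition on $\mathcal F_{t-1}$. Consider three binomial counts:

- the size of $P_t$, with mean at most $64\theta_tn_t$;
- the number of its members of rank at most $\theta_t/2$, with mean at most $\theta_tn_t/2$;
- the number of its members of rank below $4\theta_t=\theta_{t-1}/2$, with mean at least $2\theta_tn_t$.

Each has variance at most $64\theta_tn_t$. By Chebyshev's inequality, except with probability $C/(\theta_tn_t)$, they are respectively at most $65\theta_tn_t$, at most $\frac34\theta_tn_t$, and at least $\frac54\theta_tn_t$.

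On this event, consider a later example of rank $u\le\theta_t/2$ or $u\ge4\theta_t$. The mean of its test statistic lies on the correct side of $\theta_t$, at distance at least $\theta_t/4$. By (1), its variance is at most $65\theta_t/(4p\gamma^2n_t)$. So the test errs with probability at most $260/(p\gamma^2n_t\theta_t)$.

Since $n\ge\kappa\ge C_18^M$, we have $n_t\ge n2^{t-M-3}$, that is, $n_t\theta_t\ge n\theta4^{M-t}/8$. The error probability is thus at most $2080\cdot4^{t-M}/(\kappa\theta)\le\epsilon4^{t-M}$, and test $t$ is good. The failure probabilities $C/(\theta_tn_t)$ sum to at most $C/(n\theta)$. ∎

**Lemma 2 (The kernel).** *The polynomial $K$ in (3) is a nonincreasing probability density on $[0,1]$. It satisfies $K(v)\le Ck^2\min\{1,(k^2v)^{-\alpha-2}\}$ and $\sum_\ell|a_\ell|\le C^k$, with $C$ depending only on $\alpha$.*

*Proof.* The first claim follows from $J\ge0$ and Fubini's theorem.

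We have $J(t)\le\min\{k^2,1/t\}^q$, and $J(t)\ge(2k/\pi)^{2q}$ for $t\le k^{-2}$. So the denominator in (3) is at least $k^{2q-4}/C$, and the numerator is at most $2k^{2q-2}\min\{1,(k^2v)^{1-q}\}$. Since $q-1\ge\alpha+2$, the second claim follows.

A polynomial of degree $D\ge1$ that is bounded by $1$ on $[0,1]$ has coefficients of total absolute value at most $\sum_{i=0}^D(2D)^D/(i!\,(D-i)!)\le(4e)^D$. This follows from Lagrange interpolation at the points $i/D$. Applying it to $K(1-z)/K(0)$ gives the last claim. ∎

Let $\Psi=\Psi_M$, $Z=\int_0^1\Psi$ and $F(u)=\int_0^u\Psi/Z$. On the event of Lemma 1, the number $N$ of survivors is conditionally binomial with mean at least $n\theta/8$. Thus $N\ge n\theta/16$, except with probability $C/(n\theta)$.

Condition on $\mathcal F_M$ and on the index set of the survivors, and suppose that both events hold and that $N\ge qk$. The survivors are then i.i.d. with rank density $\Psi/Z$. The law of a label given the rank is unchanged, and the comparisons among survivors have not been used. Theorem 1 therefore applies to them, with the uniform ranks $F(U_j)$.

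**Bias.** Before clipping, $\hat\eta_y$ has mean $\int_0^1g\,\eta_{x,y}$, where $g(u)=K(F(u))\Psi(u)/Z$ is a nonincreasing probability density.

Condition (S) implies

$$\Big|\int_0^u\big(\eta_{x,y}(v)-\eta_y(x)\big)\,dv\Big|\le Lu^{1+\alpha}.\tag{5}$$

Indeed, for $u<1$ the examples of rank at most $u$ form an open ball $B^o(x,r)$ of mass at most $u$, together with a fraction of the sphere selected by the marks. Their average of $\eta_y$ is a convex combination of $\eta_y(B^o(x,r))$ and $\eta_y(B(x,r))$. Both are within $Lu^\alpha$ of $\eta_y(x)$, the first as a limit over smaller closed balls. The case $r=0$ is trivial, and $u=1$ follows by continuity.

Write $g$ as a nonnegative mixture of indicators of intervals $[0,u]$. Then (5) bounds the bias by $(1+\alpha)L\int_0^1u^\alpha g(u)\,du$.

For $u\le\theta/2$, (4) gives $u\le16\theta F(u)$. By Lemma 2,

$$\int_0^{\theta/2}u^\alpha g(u)\,du\le(16\theta)^\alpha\int_0^1v^\alpha K(v)\,dv\le C(\theta/k^2)^\alpha.$$

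For $u>\theta/2$ we have $F(u)\ge1/32$, so $K(F(u))\le Ck^{-2\alpha}$. Also $\int_0^1u^\alpha\Psi(u)/Z\,du\le C\theta^\alpha$ by (4). The bias is therefore at most $C(\theta/k^2)^\alpha$.

**Mean squared error.** By Theorem 1, the variance before clipping is at most

$$\Big(\sum_\ell|a_\ell|\Big)^2\,\frac{100^{qk}}N\Big(1+\frac1{\gamma^2pN}\Big)^{qk}.$$

Clipping does not increase the error, and it bounds the error by $1$ on the exceptional events. Hence, for a constant $C'\ge1$ depending only on $\alpha$,

$$\mathbb E\big(\hat\eta_y-\eta_y(x)\big)^2\le C\Big[\Big(\frac\theta{k^2}\Big)^{2\alpha}+\frac1{n\theta}\Big(2+\frac1{\kappa\theta}\Big)^{C'k}\Big].\tag{6}$$

This also covers the case $n\theta/16\le N<qk$, in which the right-hand side exceeds $1$ for large enough $C$.

**Choice of the parameters.** From now on $n$ and $\kappa$ refer to the whole sample. Let $\nu=\lceil\beta\rceil+1$. We may assume $n\ge2\nu-1$, since the theorem is trivial for bounded $n$. Each group then has at least $n/(4\nu)$ examples.

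Let $M$ be the largest integer with $8^M\le\max\{1,h/(8\nu C_1)\}$, so that $1/h\le\theta\le C/h$. If $M\ge1$, then $\kappa\ge h/2$, and the hypothesis of Lemma 1 holds in each group. Note that

$$\frac1{\kappa\theta}\le1+\frac1\kappa,\qquad \frac n{h^{2\alpha+1}}=\Big(2+\frac1\kappa\Big)^{\Lambda-1}.$$

So (6) gives, for a constant $C_2$ depending only on $\alpha$ and $\beta$,

$$\mathbb E\big(\hat\eta_y-\eta_y(x)\big)^2\le Ch^{-2\alpha}\Big[k^{-4\alpha}+(2+1/\kappa)^{C_2k-(\Lambda-1)}\Big].$$

Take $k=\max\{1,\lfloor(\Lambda-1)/(2C_2)\rfloor\}$ and put $\varepsilon=(h\Lambda^2)^{-\alpha}$. The mean squared error is at most $C\varepsilon^2$ in each of three cases:

- If $\Lambda-1\ge2C_2$, then $k\ge\Lambda/C$, and the second term in the bracket is at most $2^{-(\Lambda-1)/2}\le C\Lambda^{-4\alpha}$.
- If $\Lambda-1<2C_2$ and $\kappa\ge1$, then both $\Lambda$ and the bracket are bounded.
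- If $\Lambda-1<2C_2$ and $\kappa<1$, then $\varepsilon\ge1/C$ and the claim is trivial.

Since $k=O(\log n)$, the running time is polynomial by Theorem 1.

**Excess risk.** The median deviates from $\eta_y(x)$ by $t$ or more only if $\nu$ of the independent groups do. By Chebyshev's inequality, this has probability at most $C(\varepsilon/t)^{2\nu}$.

Consider a label $y$ with $t=\max_{y'}\eta_{y'}(x)-\eta_y(x)>0$, and note that $t\ge\Delta(x)$. It is predicted only if its median, or that of a fixed best label, deviates by at least $t/2$. Its contribution to the excess risk at $x$ is therefore at most

$$t\min\{1,C(\varepsilon/t)^{2\nu}\}\le C\varepsilon\min\{1,(\varepsilon/\Delta(x))^{2\nu-1}\}.$$

Sum over the labels and integrate over dyadic ranges of $\Delta$. By (M) and $2\nu-1>\beta$,

$$R(H)-R^*\le C\varepsilon\sum_{i\ge0}2^{-i(2\nu-1)}(2^{i+1}\varepsilon)^\beta\le C\varepsilon^{1+\beta}.\qquad∎$$

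## D Proof of Theorem 3

For $k\ge1$, define $f_k$ on $[0,1]$ by

$$f_k(\sin^2(\phi/2))=\operatorname{sign}\sin((k+1)\phi),\qquad \phi\in[0,\pi].$$

It equals $1$ on $(0,\rho_k)$ and changes sign at the points $\sin^2\frac{i\pi}{2k+2}$, $1\le i\le k$. The next identity is due to Yang and Liu (2008). We include their argument, in the form that we need.

**Lemma 3 (Vanishing iterated integrals).** *If $\ell\le k$ and $A\subseteq[\ell]$ has odd size, then*

$$\int_{0<v_1<\dots<v_\ell<1}\ \prod_{j\in A}f_k(v_j)\,dv=0.$$

*In particular, taking $A=\{\ell\}$ shows that $f_k$ is orthogonal to all polynomials of degree less than $k$.*

*Proof.* Substitute $v_j=\sin^2(\phi_j/2)$, so that $dv_j=\frac12\sin\phi_j\,d\phi_j$. The square wave $\operatorname{sign}\sin((k+1)\phi)$ is an $L^2$ limit of linear combinations of the functions $\sin(r(k+1)\phi)$ with $r$ odd. The integral is multilinear and $L^2$-continuous in its factors, so we may replace each factor by one such sine.

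Integrate over $\phi_1,\phi_2,\dots$ in turn. We claim that after $i$ integrations the result, as a function of the upper limit $\phi$, is a linear combination of

- $\cos((r(k+1)+s)\phi)$ with $r$ even and $|s|\le i$, if $|A\cap[i]|$ is even;
- $\sin((r(k+1)+s)\phi)$ with $r$ odd and $|s|\le i$, if $|A\cap[i]|$ is odd,

where $r$ and $s$ are integers. This holds for $i=0$.

Multiplying by $\sin\phi$ exchanges sines and cosines and changes $s$ by $\pm1$. Multiplying by one of the replaced factors exchanges them again and changes the parity of $r$. So if $|A\cap[i]|$ is even, the $i$-th integrand consists of sines with $r$ even, which integrate to cosines and a constant. If $|A\cap[i]|$ is odd, it consists of cosines with $r$ odd. Their frequencies are nonzero because $|s|\le i\le k$, so they integrate to sines. This proves the claim.

For $i=\ell$ we obtain sines of integer frequency, and these vanish at $\phi=\pi$. ∎

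For $w,\delta\in(0,1]$, define two probability densities on $[0,1]$ by

$$g_\pm(v)=1\pm\delta f_k(v/w)\,\mathbb I_{v\le w}.$$

**Lemma 4 (Hiding a sign).** *Fix at most $n$ signs $s_j$, and let $\omega$ be a uniform sign. Given $\omega$, let the variables $D_j$ be independent with densities $g_{\omega s_j}$. Suppose that each comparison between two of them is observed with probability $p$ and flipped with probability $(1-\gamma)/2$, independently. Then every guess of $\omega$ errs with probability at least $\frac12-\sqrt{I_0/2}$, where*

$$I_0=\delta^2nw\min\{1,(e\kappa w)^k\}.$$

*Proof.* By Pinsker's inequality, it suffices to show that the mutual information between $\omega$ and the observations is at most $I_0$.

We use the following inequality of Ahlswede and Gács (1976). If $X$ is a bit and $X'$ is obtained by flipping it with probability $(1-\gamma)/2$, independently of $(\omega,X)$, then $I(\omega;X')\le\gamma^2I(\omega;X)$.

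Let $X$ be the true answer for one pair, $O$ its observation, and $O'$ all other observations. Applying the inequality conditionally on $O'$ gives

$$I(\omega;O\mid O')\le p\gamma^2I(\omega;X\mid O').$$

The right-hand side is the information gained when $X$ is revealed without noise with probability $p\gamma^2$. Replacing the observations one at a time, we may thus assume that exact comparisons are revealed along an independent random graph $\Gamma$ with edge probability $p\gamma^2$.

Reveal $\Gamma$, the set $W=\{j:D_j\le w\}$, and the values $D_j$ for $j\notin W$. These data are jointly independent of $\omega$, because $\int f_k=0$. Call a component of the induced graph $\Gamma[W]$ *small* if it has at most $k$ vertices, and *large* otherwise. Reveal also the order within each small component and the values $D_j$ in the large ones. The revealed data determine all the observations.

Given $\omega$, $\Gamma$ and $W$, the variables $D_j/w$ with $j\in W$ are independent with densities $1+\delta\omega s_jf_k$. An order $j_1,\dots,j_\ell$ of a small component has probability

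$$\int_{0<v_1<\dots<v_\ell<1}\ \prod_{i=1}^\ell\big(1+\delta\omega s_{j_i}f_k(v_i)\big)\,dv.$$

By Lemma 3, all terms with an odd power of $\omega$ vanish. The small components therefore carry no information.

For each vertex of a large component, the Kullback–Leibler divergence of the law of $D_j/w$ from the uniform law is at most the $\chi^2$-divergence, which is $\delta^2$. So the mutual information is at most $\delta^2$ times the expected number of such vertices.

A vertex lies in $W$ with probability $w$. To lie in a large component, it must also belong to a tree with $k$ edges in $\Gamma[W]$. By Cayley's formula, this has conditional probability at most

$$\binom nk w^k(k+1)^{k-1}(p\gamma^2)^k\le(e\kappa w)^k.\qquad∎$$

**Euclidean realization.** We use a standard perturbation of the simplex; see Bilu and Linial (2005). Let $\mathcal X$ be finite, and let $D$ be a symmetric matrix of dissimilarities in $[-3,3]$ with zero diagonal. The matrix $\mathrm{Id}-D/(4|\mathcal X|)$ is diagonally dominant, hence a Gram matrix. The corresponding points satisfy

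$$d(x,x')^2=2+\frac{D(x,x')}{2|\mathcal X|}\qquad\text{for }x\ne x'.$$

So distances between distinct points are ordered in the same way as their dissimilarities.

**The hard problem.** Set

$$k=\lfloor\Lambda\rfloor,\qquad w=\frac1{6h},\qquad\delta=\frac{(w\rho_k)^\alpha}3,\qquad a=\frac{\delta^\beta}2.$$

Let $\mathcal X$ consist of a set $\mathcal Q$ of $N$ query points and a set $\mathcal R$ of $N'$ reference points. In each set, half of the points have sign $s(x)=1$ and half have sign $-1$. The measure $\mu$ spreads mass $a$ uniformly over $\mathcal Q$ and mass $1-a$ uniformly over $\mathcal R$.

We use two labels, denoted $\pm1$. The mean label is $\delta s(x)$ on $\mathcal Q$ and $s(x)$ on $\mathcal R$. The dissimilarities of distinct pairs $\{x,x'\}$ are drawn independently:

- uniformly on $[-2,-1]$, for two reference points of the same sign;
- with density $g_{s(x)s(x')}$, for a query point and a reference point;
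- uniformly on $[2,3]$, for all other pairs.

With $n$ fixed, we let first $N'\to\infty$ and then $N\to\infty$.

**Checking the assumptions.** The gap $\Delta$ is $\delta$ on $\mathcal Q$ and $1$ on $\mathcal R$. So (M) holds, since $a\le\delta^\beta$ and $C_0\ge1$.

Consider a closed ball centred at a reference point. If it contains only reference points of the same sign, the left side of (S) is zero. Otherwise the open ball contains all of them and has mass at least $1/4$. The right side of (S) is then at least $1$.

Now consider a ball centred at $x\in\mathcal Q$. Let $v$ be the dissimilarity corresponding to its radius, truncated to $[0,1]$. Let $N'\to\infty$. By the Glivenko–Cantelli theorem, uniformly in $x$ and in the radius, the reference points in the open or closed ball have mass tending to $(1-a)v$ and signed mass tending to

$$(1-a)\,\delta s(x)\int_0^{\min\{v,w\}}f_k(t/w)\,dt.$$

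Every such ball contains $x$, whose mass $a/N$ is fixed, so the averages over these balls also converge uniformly. There are two cases.

- If $v\le w\rho_k$, the mean label in the ball is $\delta s(x)+o(1)$. The left side of (S) is $o(1)$, and the right side is at least $L(a/N)^\alpha$.
- If $v>w\rho_k$, the mean label is at most $\delta+o(1)$ in absolute value. The left side of (S) is half a difference of mean labels, so it is at most $\delta+o(1)$. The right side is at least $L(w\rho_k/2)^\alpha-o(1)\ge3\delta-o(1)$.

Thus (S) holds with probability tending to $1$.

**Bounding the risk.** With probability $1-o(1)$, the $n+1$ sampled objects are distinct. Averaged over $D$, the experiment is therefore within total variation $o(1)$ of one in which every pair of examples receives a fresh dissimilarity.

In that experiment, condition on $x\in\mathcal Q$, and reveal the sign of each training object and the set to which it belongs. The sign $\omega=s(x)$ is uniform. The training labels and the dissimilarities between training objects are independent of $(\omega,T_x)$. Comparisons in $T_x$ that involve a training object from $\mathcal Q$ carry no information. The remaining comparisons are exactly those of Lemma 4.

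We claim that $I_0\le1/9$. Note first that $\delta^2nw\le n/(9h^{2\alpha+1})$, which settles the case $h=n^{1/(2\alpha+1)}$. Otherwise $h=1+\kappa$, so $e\kappa w\le(2+1/\kappa)^{-1}$. Since $k\ge\Lambda-1$, we get $(e\kappa w)^k\le h^{2\alpha+1}/n$, and the claim follows.

The learner thus misses $\omega$ with probability at least $\frac12-\frac1{\sqrt{18}}-o(1)>\frac14$. Each miss costs at least $\delta$ in excess risk. The excess risk is bounded by $1$, and (S) holds with probability $1-o(1)$. So some realization of $D$ satisfies (S) and has

$$R(H)-R^*\ge\frac{a\delta}4=\frac{\delta^{1+\beta}}8.$$

Finally, $\rho_k\ge(k+1)^{-2}\ge(2\Lambda)^{-2}$, so $\delta\ge\frac13(24h\Lambda^2)^{-\alpha}$. ∎

## E Proof of Theorem 4

Note that $n\kappa^k=(2\lambda)^k$.

**First claim.** Take $N$ equally likely points, half with label $1$ and half with label $-1$, and set $w=\delta=1$. Draw the dissimilarities independently as follows.

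- For two points with different labels, use the density $g_-$.
- For two points with the same label, use $g_+$ with probability $1-N^{-1/3}$, and the uniform law on $[0,\rho_k]$ otherwise.

The second option only serves to include the endpoint $\rho=\rho_k$. Realize the dissimilarities in a Euclidean space as in Appendix D.

Consider the ball formed by $x$ and all $x'$ with $D(x,x')\le\rho_k$. Since $g_-$ vanishes on $(0,\rho_k)$, this ball almost surely contains only points with the label of $x$. It contains each of the other such points independently with probability $2\rho_k+N^{-1/3}(1-2\rho_k)$.

For $k=1$ its mass is exactly $1/2$. For $k\ge2$ its expected size exceeds $\rho_kN$ by $\Omega(N^{2/3})$. By Hoeffding's inequality and a union bound over $x$, the problem is $\rho_k$-separated, and hence $\rho$-separated, with probability tending to $1$ as $N\to\infty$.

With $n$ fixed, the sampled objects are distinct and none of their pairs uses the second option, except with probability $o(1)$. As in Appendix D, Lemma 4 applies, with $s_j=y_j$ and with $\omega$ the test label. The risk, averaged over $D$, is at least

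$$\frac12-\sqrt{\frac{n(e\kappa)^k}2}-o(1)=\frac12-\frac{(2e\lambda)^{k/2}}{\sqrt2}-o(1).$$

For large $N$, some $\rho$-separated realization therefore has risk at least $\frac12-(2e\lambda)^{k/2}$.

**Second claim.** We may assume $n\ge k+1$, since otherwise the bound is trivial. Let $t_i=\sin^2\frac{i\pi}{2k+4}$, $1\le i\le k+1$, be the points where $f_{k+1}$ changes sign. Then $t_1=\rho_{k+1}<\rho\le\rho_k<t_2$. Define a polynomial of degree $k$ and coefficients $b_\ell$ by

$$P(u)=\prod_{i=2}^{k+1}(t_i-u)=\sum_{\ell=1}^{k+1}b_\ell\,\ell(1-u)^{\ell-1}.$$

The learner returns the label $y$ with the largest score $\sum_\ell b_\ell V_\ell(y)$.

The polynomial $P$ is positive on $[0,t_2)$. Almost everywhere, $Pf_{k+1}=P$ on $(0,t_1)$ and $Pf_{k+1}=-|P|$ on $(t_1,1)$. By Lemma 3, $\int_0^1Pf_{k+1}=0$, so $\int_0^{t_1}P=\int_{t_1}^1|P|$. It follows that

$$\int_0^\rho P-\int_\rho^1|P|=2\int_{t_1}^\rho P=:c_\rho>0.$$

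Fix a test object $x$ with label $y^*$ for which the separation property holds. Then $\eta_{x,y^*}=1$ almost everywhere on $[0,\rho]$. By Theorem 1, for every $y\ne y^*$, the score of $y^*$ minus the score of $y$ has mean

$$\int_0^1P\,(\eta_{x,y^*}-\eta_{x,y})\ge c_\rho.$$

Its variance is at most

$$\frac Cn\Big(1+\frac1\kappa\Big)^k\le C'\Big(\frac1n+\frac1{n\kappa^k}\Big),$$

where $C$ and $C'$ depend only on $k$. Chebyshev's inequality and a union bound over the labels complete the proof. ∎
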